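# Choosing Log-Ratio Coordinates for Microbiome Comparisons in High Dimensions: Sharp Limits on the Power of Bootstrap Max-Norm Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbial communities are compared through log-ratios, and a max-norm test depends on which log-ratios are used. Bhattacharjee et al. (2026) developed an empirical bootstrap test in centered log-ratio (CLR) coordinates and left other representations open. We determine what such a change of coordinates must cost. We consider two independent samples of total size $N$ on $p\to\infty$ taxa, with sub-exponential log-abundances, their covariance condition, and $\log^{11}(Np)=o(N)$. Power is taken in the worst case over this class, and the signal is the largest difference of CLR means.

The CLR test attains the minimax detection threshold, including its constant. In any non-random basis of $p-1$ log-contrasts, the threshold is asymptotically at least **2** times larger. It is at least **3** times larger in any isometric log-ratio basis, and at least **$\frac23\log p$** times larger for the balances of any binary tree. Explicit coordinates show that all three factors are sharp. For balances, a loss of order $\log p$ persists under any non-random weighting, and under studentization with a Gumbel-type cutoff.

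**Keywords:** compositional data; isometric log-ratio; balances; empirical bootstrap; detection threshold.

## 1. Introduction

Microbiome studies measure the relative abundances of many taxa in comparatively few subjects. Since Aitchison (1982), such data have been analyzed through log-ratios. The CLR transformation uses $p$ linearly dependent coordinates. The additive log-ratio (ALR) transformation uses $p-1$ ratios to a reference taxon. Isometric log-ratio (ILR) transformations use an orthonormal basis (Egozcue et al., 2003). This basis usually consists of the balances of a binary tree (Egozcue and Pawlowsky-Glahn, 2005), such as a phylogeny (Silverman et al., 2017).

Max-norm tests for compositional means have been built on the CLR. Cao, Lin and Li (2018) and Li et al. (2022) calibrate a studentized maximum by its Gumbel limit. Bhattacharjee et al. (2026) use the empirical bootstrap, admit almost perfectly correlated taxa, and obtain consistency at separation $C\sqrt{\log(Np)/N}$ for some constant $C$. They note that their statistic changes under an ILR transformation and propose other representations as a research problem. Cai, Liu and Xia (2014) showed, for unconstrained data, that a linear transformation can change the power of a max test. Mert, Filzmoser and Hron (2016) and Templ (2026) describe how errors in single parts spread across ILR coordinates. We know of no earlier bound on power that covers all log-ratio bases.

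In this article we find the best detection threshold within each standard class of coordinates, under the assumptions of Section 5. The table gives it in units of $\{2(n_1^{-1}+n_2^{-1})\log p\}^{1/2}$, where $n_1,n_2$ are the sample sizes.

| Procedure | Best threshold | Attained or approached by |
|---|---|---|
| Any test | $1$ | CLR bootstrap test |
| Bootstrap max test in a basis of log-contrasts | $2$ | ALR |
| Bootstrap max test in an ILR basis | $3$ | the bases of Section 4 |
| Bootstrap max test in the balances of a tree | $\frac23\log p$ | trees with graded block sizes |

The first row follows from classical arguments (Ingster, 1997; Donoho and Jin, 2004) and serves as the benchmark. The other three rows are the contribution.

The lower bound 3 rests on a finite-dimensional analogue of the fact that a non-surjective isometry has $-1$ in its spectrum. The same constant is the Banach–Mazur distance between $c$ and $c_0$ (Cambern, 1968), although we do not use that theorem. Orthogonal matrices with a constant column and bounded absolute row sums go back to Haar-type matrices; see Olevskii (1975). Our construction must also control the column sums.

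Section 2 describes the mechanism behind the losses. Section 3 defines the tests, and Section 4 constructs the ILR bases. Sections 5 and 6 give the assumptions and theorems, and Section 7 concludes. All proofs are in Section 8.

## 2. Why This Matters in Practice: Signals That Coordinates Can Hide

ILR coordinates are attractive because they remove the singularity of the CLR covariance matrix. For a rotation-invariant statistic, the choice of basis is irrelevant.

For a maximum, two effects interact. Correlated modules of taxa can raise the bootstrap critical value. Meanwhile, a large change in one taxon can be the sum of many small changes in the coordinates, each below that critical value. The theorems below give the smallest possible combined effect. Since the required sample size is proportional to the squared threshold, the three losses correspond to asymptotic factors $4$, $9$ and $\frac49\log^2p$ in sample size.

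## 3. Empirical Bootstrap Tests in General Log-Ratio Coordinates

### 3.1 Preliminaries

In group $l=1,2$, let $V^{(l)}_1,\dots,V^{(l)}_{n_l}\in\mathbb R^p$ be independent and identically distributed log-abundance vectors with mean $\mu^{(l)}$ and covariance $\Sigma^{(l)}$. The groups are independent. Put
$$G=I_p-p^{-1}1_p1_p^T,\qquad H=\{x\in\mathbb R^p:1_p^Tx=0\}.$$
Observing the compositions is equivalent to observing the CLR vectors $Z_i^{(l)}=GV_i^{(l)}$, whose mean is $\nu^{(l)}=G\mu^{(l)}$. With $N=n_1+n_2$ and $n=n_1n_2/N$, define
$$\Delta=\sqrt n\,(\bar Z^{(1)}-\bar Z^{(2)}),\qquad d=\sqrt n\,(\nu^{(1)}-\nu^{(2)}).$$
The null hypothesis is $d=0$.

### 3.2 Coordinate systems

A *basis* is a non-random $(p-1)\times p$ matrix $A$ whose rows $a_k$ span $H$. There is a unique $p\times(p-1)$ matrix $R$ with columns in $H$ such that $AR=I_{p-1}$ and $RA=G$. For the CLR we put $A=G$ and $R=I_p$. In either case, let
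$$M=\max_k\|a_k\|_1,\qquad \kappa=\max_j\sum_k|R_{jk}|.$$
The ALR basis has rows $e_k-e_p$ for $k<p$. A basis is *ILR* if its rows are orthonormal, and then $R=A^T$.

Now take a full binary tree whose leaves are the taxa, and identify each node with its set of taxa. An internal node $v$ has a light child $v^-$ and a heavy child $v^+$, where $|v^-|\le|v^+|$. Put $\varphi_v=|v^-|/|v|$. Let $D_v(x)$ be the average of $x$ over $v^-$ minus its average over $v^+$.

*Weighted balances* are the coordinates $\omega_vD_v$, with any non-random $\omega_v>0$. The usual *balances* have $\omega_v^2=|v^-|(1-\varphi_v)$ and form an ILR basis. *Pivot coordinates* are the balances of a tree with $|v^-|=1$ at every node. Telescoping the averages along the path from the root to taxon $j$ gives
$$R_{jv}=\begin{cases}-\varphi_v/\omega_v,&j\in v^+,\\ (1-\varphi_v)/\omega_v,&j\in v^-,\\ 0,&j\notin v.\end{cases}\tag{1}$$

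### 3.3 The test

Resample each group from its empirical distribution. Let $\Delta^*$ be the resampled value of $\Delta$, minus $\Delta$. Let $\hat Q$ be the conditional $(1-\alpha)$-quantile of $\|A\Delta^*\|_\infty$ given the data. The test rejects when
$$\|A\Delta\|_\infty>\hat Q.$$
For $A=G$, this is the two-sample test of Bhattacharjee et al. (2026).

## 4. Computation and Implementation: Asymptotically Optimal ILR Bases

Fix $\rho\in(1/2,1)$ and positive integers $K,J$ with $\rho^K/(1-\rho)<1/2$. Let $p$ be large.

**Step 1: A tree of cells.** The root has nominal size $t$. Each cell at depth less than $K$ has two children, of nominal size $\rho/2$ times its own. Below each of the $2^K$ cells at depth $K$, attach a path along which the nominal size is multiplied by $\rho$ at every step. All but one of these paths stop after $J$ further cells; call them *short*. The remaining path stops at its first cell $c_*$ of nominal size at most 1.

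**Step 2: A partition of the taxa.** Round all sizes up. Their sum is $c_0t+O(\log t)$ for a constant $c_0\ge1$. Take $t=p/c_0-\log^2p$, and enlarge the root by $O(\log^2p)$ so that the sizes sum to $p$. Partition the taxa into disjoint cells of these sizes. There are $O(\log p)$ cells, and $c_*$ is a singleton.

**Step 3: One vector for each cell other than $c_*$.** Write $f_c=1_c/\sqrt{|c|}$, where $1_c$ is the indicator of $c$. Let $f'$ be the unit vector proportional to the indicator of the union of all cells of depth at most $K$.

- If $c$ has two children $c',c''$, set $w_c=(f_{c'}-f_{c''})/\sqrt2$.
- If $c$ has one child $c'$, set $w_c=f_{c'}$.
- The root vector and the sums $f_{c'}+f_{c''}$ over sibling pairs span a space of dimension $2^K$ that contains $f'$. Choose an orthonormal basis of the orthogonal complement of $f'$ in this space. Assign its vectors, as $w_c$, to the $2^K-1$ last cells of the short paths.

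**Step 4: The basis.** Put $f=1_p/\sqrt p$. For each taxon $j$ in a cell $c\ne c_*$, define
$$\tilde u_j=e_j-\frac{1_c}{|c|}+\frac{w_c}{\sqrt{|c|}},\qquad u_j=\tilde u_j-\frac{f^T\tilde u_j}{1+f^Tf'}\,(f+f').\tag{2}$$
The vectors $u_j$ are the rows of $A$.

## 5. Assumptions for Theoretical Results

Fix constants $b,\delta\in(0,1)$, $c_1\in(0,1/2)$ and $B\ge2$.

- **(A.1)** $n_1/N\in[c_1,1-c_1]$, $p\to\infty$, and $\log^{11}(Np)=o(N)$.
- **(A.2)** In each group and for every $j$, the covariance entries satisfy $b<\sigma_{jj}\le1$ and $\sum_{i=1}^p\sigma_{ij}\le\frac12\delta p\,\sigma_{jj}$.
- **(A.3)** $E\exp(|V^{(l)}_{1j}-\mu^{(l)}_j|/B)\le2$ for all $j$ and $l$.

Assumption (A.2) is the covariance condition of Bhattacharjee et al. (2026), together with an upper bound on the variances that fixes the scale. We have not optimized the exponent in (A.1).

Let $\mathcal P$ be the class of pairs of laws satisfying (A.2) and (A.3). The worst-case power at separation $r$ is
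$$\Pi_A(r)=\inf\Big\{P(\|A\Delta\|_\infty>\hat Q):\ P\in\mathcal P,\ \|d\|_\infty\ge r\sqrt{2\log p}\Big\}.$$
It is nondecreasing in $r$.

This is the notion of separation in their power theorem. Their Assumption (A.6) bounds $\|u\|_\infty-p^{-1}\|u\|_1$ from below, where $u=\mu^{(1)}-\mu^{(2)}$. That quantity is at most $\|Gu\|_\infty$. It equals $\|Gu\|_\infty$ once a suitable multiple of $1_p$ is added to $u$, and this addition leaves the compositions unchanged.

## 6. Theoretical Limits and Practical Significance

Throughout, (A.1) holds, $\alpha,\epsilon\in(0,1/2)$ are fixed, and coordinate systems are sequences indexed by $N$.

**Theorem 1 (Valid size).** *Suppose that $M=O(1)$, and that either $\kappa=O(1)$ or $A$ is ILR. Then the rejection probability tends to $\alpha$ uniformly over the null laws in $\mathcal P$. Over Gaussian null laws in $\mathcal P$, this holds for every basis.*

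Theorem 1 applies to every system for which we claim power tending to one below.

**Theorem 2 (The CLR benchmark).** *We have $\Pi_G(1+\epsilon)\to1$. Every test with asymptotic size at most $\alpha$ over $\mathcal P$ has worst-case power at most $\alpha+o(1)$ at separation $1-\epsilon$.*

**Theorem 3 (A basis costs a factor 2).**

*(a) For every basis, $\limsup\Pi_A(2-\epsilon)<1$.*

*(b) For the ALR basis, $\Pi_A(2+\epsilon)\to1$.*

**Theorem 4 (An ILR basis costs a factor 3).**

*(a) For every ILR basis, $\limsup\Pi_A(3-\epsilon)\le\alpha$.*

*(b) For suitable $\rho,K,J$ depending on $\epsilon$, the vectors (2) form an ILR basis with $\Pi_A(3+\epsilon)\to1$.*

**Theorem 5 (Balances cost a factor $\frac23\log p$).**

*(a) For the balances of every tree, $\limsup\Pi_A\big((\frac23-\epsilon)\log p\big)\le\alpha$.*

*(b) There are trees, depending on $\epsilon$, whose balances satisfy $\Pi_A\big((\frac23+\epsilon)\log p\big)\to1$.*

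*(c) For pivot coordinates, $\limsup\Pi_A((1-\epsilon)\log p)\le\alpha$ and $\Pi_A((1+\epsilon)\log p)\to1$.*

The next theorem concerns two natural attempts to repair balances. Let $\hat\sigma_v^2=(n_2s_{1v}^2+n_1s_{2v}^2)/N$, where $s_{lv}^2$ is the sample variance of $D_v(Z_i^{(l)})$ in group $l$.

**Theorem 6 (Weighted and studentized balances).** *Take any sequence of trees.*

*(a) For any weighted balances, $\limsup\Pi_A(\frac14\log p)<1$.*

*(b) Consider the test that rejects when $|D_v(\Delta)|>t_p\hat\sigma_v$ for some $v$, where $t_p\sim\sqrt{2\log p}$ is non-random. There are Gaussian laws in $\mathcal P$, with separation at least $\frac1{10}\log p$, at which its rejection probability exceeds that under the null law with the same covariance by at most $o(1)$.*

**Remark 1.** The lower bounds use only Gaussian log-abundances with unit variances and a common covariance matrix. They therefore hold for every class containing these laws. By Theorem 1, the failures of the bootstrap test at these laws are not caused by miscalibration.

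**From Theory to Practice.** When the aim is to detect a large CLR shift in at least one taxon, no change of coordinates improves the first-order worst-case guarantee of the CLR test. Its one redundant coordinate is worth a factor of four in sample size. Orthonormality can be had at a bounded cost, but not through the balances of a tree.

## 7. Conclusion and Discussion

The thresholds $1$, $2$, $3$ and $\frac23\log p$ show how far the power guarantee of the bootstrap max test can be carried to other log-ratio representations.

They are asymptotic, worst-case statements for two independent samples of exactly observed compositions. The least favorable laws contain perfectly correlated modules, which (A.2) permits, and narrower covariance classes may give smaller losses. Balances may also be preferable against other alternatives, such as small shifts shared by a whole clade. The construction in Section 4 establishes sharpness, but it needs very large $p$ to approach 3. We do not treat data-dependent bases or claim that the constants in Theorem 6 are sharp.

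## 8. Appendix

### Appendix A: proofs of the main theorems

We work along arbitrary sequences of laws in $\mathcal P$, which gives uniformity. When bounding a limit superior, we pass to subsequences freely.

Let $\xi\sim N(0,(n_2\Sigma^{(1)}+n_1\Sigma^{(2)})/N)$ and $W=A\xi$. Let $\bar\sigma$ be the largest standard deviation of a coordinate of $W$, and let $Q_a$ be the $(1-a)$-quantile of $\|W\|_\infty$. Then
$$Q_a\ge\Phi^{-1}(1-a/2)\,\bar\sigma.\tag{3}$$
We often use the fact that $m$ centered Gaussian variables with variances at most $s^2$ have absolute maximum at most $s\sqrt{2\log m}+O_P(s)$. A *sign vector* is an element of $\{0,\pm1\}^p$.

The following lemmas are proved in Appendix B.

**Lemma 1.** *For $x>0$ and $0<\eta\le1/2$,*
$$P\{(1-\eta)x<\|W\|_\infty\le x\}\le C\eta\log p+2/p.$$

**Lemma 2.** *Suppose the log-abundances are Gaussian, or $M=O(\bar\sigma)$. For fixed $0<a<\alpha<a'<1$, we have $P(Q_{a'}\le\hat Q\le Q_a)\to1$. Also $P(\|A(\Delta-d)\|_\infty>\hat Q)\to\alpha$.*

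**Lemma 3.** *Suppose that $M=O(1)$, and that $\kappa=O(1)$ or $A$ is ILR. Suppose that, for a constant $\gamma>0$,*
$$\|A\xi\|_\infty\le(\gamma+o_P(1))\sqrt{2\log p}$$
*along every sequence of laws in $\mathcal P$. Then $\Pi_A((1+\eta)\kappa\gamma)\to1$ for every fixed $\eta>0$.*

**Lemma 4.** *If a basis satisfies $\kappa M\ge\log^4p$, then $\limsup\Pi_A(\log p)\le\alpha$.*

**Lemma 5.** *Let $A$ be a basis with $\kappa M\le\log^4p$, and fix $\beta\in(0,1]$. Suppose there are at least $p^{\beta-o(1)}$ sign vectors $s_i$ with disjoint supports and $\|As_i\|_\infty\ge h$, where $\kappa h$ is bounded away from zero. Then, for every fixed $\eta\in(0,1)$,*
$$\limsup\Pi_A\big((1-\eta)\sqrt\beta\,\kappa h\big)<1.$$
*If $A$ is ILR and $h$ is bounded away from zero, this limit superior is at most $\alpha$.*

The *$\tau$-head* of a vector consists of its entries exceeding $\tau$ in absolute value. Its *mass* is the sum of their absolute values.

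**Lemma 6.** *Consider ILR bases with $\kappa\le\kappa_0$ for a constant $\kappa_0$. Let $h>0$ be a constant. Suppose that, for every fixed $\tau>0$, only $o(p)$ basis vectors have a $\tau$-head of mass greater than $h$. Then $\kappa_0h\ge3$.*

#### Proof of Theorem 1

By (A.2), in each group,
$$\operatorname{Var}(Z_{1j})\ge\sigma_{jj}-\frac2p\sum_i\sigma_{ij}\ge(1-\delta)b.$$
Since $G\xi=RW$, we obtain $\bar\sigma^2\ge(1-\delta)b/\kappa^2$. For an ILR basis, $W$ and $G\xi$ have the same total variance, so $\bar\sigma^2\ge(1-\delta)b$. In either case $M=O(\bar\sigma)$. Lemma 2 gives both assertions. ∎

#### Proof of Theorem 2

We have $\|G\xi\|_\infty\le\|\xi\|_\infty+O_P(1)$. Lemma 3 therefore applies with $\kappa=\gamma=1$.

For the converse, take Gaussian data with identity covariance, and suppose that the $V_i^{(l)}$ themselves are observed. Let $t=(1-\epsilon/2)\sqrt{2\log p}$. Compare zero means with
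$$\mu^{(1)}=\frac{tn_2}{N\sqrt n}e_j,\qquad\mu^{(2)}=-\frac{tn_1}{N\sqrt n}e_j,$$
where $j$ is uniformly distributed. Each alternative has $\|d\|_\infty=t(1-1/p)$.

The likelihood ratio is $\mathcal L=p^{-1}\sum_j\exp(tg_j-t^2/2)$, where the $g_j$ are independent standard normals under the null. For $0<s\le1$, the inequality of von Bahr and Esseen (1965) bounds the $(1+s)$-th absolute moment of a sum of independent centered variables by twice the sum of their moments. Hence
$$E|\mathcal L-1|^{1+s}\le Cp^{-s}e^{s(1+s)t^2/2}.$$
This tends to zero for small $s$. The average power of any test thus exceeds its null rejection probability by at most $o(1)$. ∎

#### Proof of Theorem 3

(a) Multiplying $A$ by a positive constant does not change the test, so assume $\kappa=1$. By Lemma 4, we may assume $M\le\log^4p$.

Take a maximal family of disjoint pairs $\{i,j\}$ with $\|A(e_i-e_j)\|_\infty\ge2-\epsilon/2$. Let it have $m$ members and union $T$. By maximality, for every row $k$ there is a number $c_k$ with $|c_k|\le M$ such that
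$$|a_{kj}-c_k|\le1-\epsilon/4\qquad(j\notin T).$$
The columns of $R$ sum to zero, and its rows have $\ell_1$-norm at most 1. Therefore
$$p-1=\operatorname{tr}(AR)=\sum_{j,k}(a_{kj}-c_k)R_{jk}\le(1-\epsilon/4)p+4Mm.$$
It follows that $m\ge p^{1-o(1)}$. Apply Lemma 5 to the vectors $e_i-e_j$, with $\beta=1$, $h=2-\epsilon/2$ and $\eta$ small.

(b) Let $x\in H$ and $\theta_j=x_j-x_p$. Then $x_j=\theta_j-p^{-1}\sum_k\theta_k$, so $\kappa\le2$. Also $M=2$ and $\|A\xi\|_\infty\le\|\xi\|_\infty+|\xi_p|$. Apply Lemma 3 with $\gamma=1$. ∎

#### Proof of Theorem 4

(a) By Lemma 4, assume $\kappa M\le\log^4p$. We have $M\ge1$ and $\kappa\ge\sqrt{1-1/p}$, so we may also assume $\kappa\to\kappa_*\in[1,\infty]$.

Each row and each column of $A$ has at most $\tau^{-2}$ entries exceeding $\tau$ in absolute value. Suppose $m$ basis vectors have $\tau$-heads of mass at least $h$. Greedy selection then gives at least $m\tau^4$ of them whose heads have disjoint supports. The signs of these heads are sign vectors with $\|As_i\|_\infty\ge h$.

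If $\kappa_*=\infty$, take $\tau=1/(4\kappa)$. The squares of all entries outside the heads sum to at most $\tau\kappa p=p/4$. Hence at least $p/2-1$ heads have squared Euclidean norm, and therefore mass, at least $1/2$. Since $\kappa\le\log^4p$, Lemma 5 applies with $\beta=1$ and $h=1/2$. As $\kappa h\to\infty$, the claim follows.

If $\kappa_*<\infty$, choose constants $h$ and $\kappa_0>\kappa_*$ with
$$3-\epsilon/2<\kappa_*h<\kappa_0h<3.$$
By Lemma 6, there are a fixed $\tau$ and a subsequence along which a positive fraction of the basis vectors have $\tau$-heads of mass greater than $h$. Lemma 5, with $\beta=1$ and $\eta$ small, gives the claim.

(b) *Orthonormality.* Let $\mathcal E$ be the span of the vectors $f_c$. By Step 3, the $w_c$ form an orthonormal basis of $\mathcal E\cap f'^\perp$. The vectors $e_j-1_c/|c|$ are orthogonal to $\mathcal E$. For $i,j$ in the same cell $c$,
$$\tilde u_i^T\tilde u_j=1\{i=j\}-|c|^{-1}+|c|^{-1},$$
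and vectors from different cells are orthogonal. So the $\tilde u_j$ form an orthonormal basis of $f'^\perp$. The second formula in (2) applies the reflection that sends $f'$ to $-f$. Hence the $u_j$ form an orthonormal basis of $H$.

*The bound on $\kappa$.* For a taxon $i$ in a cell $c'$,
$$\sum_j|\tilde u_j(i)|\le2-\frac2{|c'|}+\sum_{c\ne c_*}\sqrt{|c|}\,|w_c(i)|.$$
Only the parent of $c'$ and the last cells of the short paths contribute to the final sum.

- A parent $c$ with two children contributes $\sqrt{|c|/(2|c'|)}=\rho^{-1/2}+o(1)$.
- A parent $c$ with one child has $|c|\le|c'|/\rho+1$. It contributes at most $\rho^{-1/2}+1/(2|c'|)$.
- If $c$ ends a short path, $w_c$ is a unit vector supported on, and constant within, cells of size at least $t(\rho/2)^K$. Also $|c|\sim t(\rho/2)^K\rho^J$. Together these cells contribute at most $2^K\rho^{J/2}+o(1)$.

Next, $1_p^T\tilde u_j=0$ unless the cell of $j$ has exactly one child. In that case $|1_p^T\tilde u_j|\le1$. The number of taxa in cells of depth at least $K$ is at most $\{\rho^K/(1-\rho)+o(1)\}p$. In particular, $f'$ is supported on at least $p/2$ taxa, so
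$$\|u_j-\tilde u_j\|_\infty\le3|1_p^T\tilde u_j|/p.$$
Combining these estimates gives
$$\kappa\le2+\rho^{-1/2}+\frac{3\rho^K}{1-\rho}+2^K\rho^{J/2}+o(1).$$
Choose $\rho$ near 1, then $K$ large, then $J$ large. This makes $\kappa\le3+\epsilon/2$ for large $p$.

*The noise.* If $c$ has a child, then $\|w_c\|_1/\sqrt{|c|}\le1+o(1)$. If $c$ ends a short path, this ratio is at most $\sqrt{p/|c|}=O(1)$. Thus $M=O(1)$.

The vector $u_j-e_j$ depends only on the cell of $j$, and there are $O(\log p)$ cells. Consequently
$$\|A\xi\|_\infty\le\|\xi\|_\infty+O_P(\sqrt{\log\log p}).$$
Apply Lemma 3 with $\gamma=1$. ∎

#### Proof of Theorem 5

For any weighted balances, $M=2\max_v\omega_v$ and $\|A1_{v^-}\|_\infty\ge\omega_v$. The *heavy path* starts at the root and always moves to the heavy child. The light children along this path are disjoint.

(a) By Lemma 4, assume $\kappa M\le\log^4p$. Since $\kappa\ge1/2$, we have $|v^-|\le2\omega_v^2\le2\log^8p$ at every node.

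Fix an integer $J\ge2$. For $1\le i<J$, let $\mathcal V_i$ consist of the nodes on the heavy path with $p^{i/J}<|v|\le p^{(i+1)/J}$. On $\mathcal V_i$ we have $\varphi_v\le2p^{-i/J}\log^8p\to0$. The product of the factors $1-\varphi_v$ telescopes, so
$$\sum_{v\in\mathcal V_i}\varphi_v=(1+o(1))\frac{\log p}J.$$
Any $m_i=\lfloor p^{i/J}/\log^8p\rfloor$ nodes of $\mathcal V_i$ contribute at most 2 to this sum. In particular $|\mathcal V_i|>m_i$.

Let $h_i$ be the $m_i$-th largest weight in $\mathcal V_i$. Applying (1) at the last leaf of the heavy path gives
$$\kappa\ge(1-o(1))\frac{\log p}J\sum_{i<J}\frac1{h_i}.$$
Pass to a subsequence on which a fixed index $i_*$ maximizes $h_i\sqrt{i/J}$. Then
$$\kappa h_{i_*}\sqrt{i_*/J}\ge(1-o(1))\,\frac{\log p}J\sum_{i<J}\sqrt{i/J}.$$
Apply Lemma 5 to the indicators of the light children of the $m_{i_*}$ nodes of largest weight in $\mathcal V_{i_*}$. Here $\beta=i_*/J$ and $h=h_{i_*}\ge2^{-1/2}$. Since $J^{-1}\sum_{i<J}\sqrt{i/J}\to\frac23$, a large $J$ and a small $\eta$ prove (a).

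(b) Fix $J\ge1$ and put $y=J!$. Start with all taxa. While the current node has size at least $2y$, split off a block of $y/i$ taxa, where $i$ is determined by $p^{(i-1)/J}<|v|\le p^{i/J}$. Complete the tree arbitrarily inside the blocks and the final remainder. Then $M=O(1)$.

The nodes inside a block or the remainder contribute $O(1)$ to each row sum of $R$. The same telescoping as in (a) therefore gives
$$\kappa=(1+o(1))\frac{\log p}J\sum_{i\le J}\sqrt{i/y}.$$

We next bound the noise. The heavy children on the path form a nested family. Select $O(\log^2p)$ of them so that every member contains a selected set of relative size at least $1-1/\log p$. The averages of $\xi$ over the two sets differ by at most $2\|\xi\|_\infty/\log p$. Hence the averages over all these heavy children are $O_P(\sqrt{\log\log p})$, uniformly.

Stage $i$ involves at most $p^{i/J}$ nodes, counting those inside its blocks. At a path node, the term $\omega_v|v^-|^{-1}\sum_{j\in v^-}\xi_j$ has variance at most $y/i$. Inside a block, $\omega_vD_v(\xi)$ has variance at most $4\omega_v^2\le|v|\le y/i$. So stage $i$ contributes at most
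$$(1+o_P(1))\sqrt{2(y/i)(i/J)\log p},$$
and the remainder contributes $O_P(1)$. Lemma 3 applies with $\gamma=\sqrt{y/J}$, and
$$\kappa\gamma=(1+o(1))\frac{\log p}J\sum_{i\le J}\sqrt{i/J}.$$
Taking $J$ large proves (b).

(c) The construction with $J=1$ gives pivot coordinates, the upper bound, and $\kappa\sim\log p$. The first $\lfloor p/2\rfloor$ nodes have $\omega_v=1-o(1)$. Lemma 5 with $\beta=1$ gives the lower bound. ∎

#### Proof of Theorem 6

We use the inequality $-\log(1-\varphi)\le\varphi\log4$ for $0\le\varphi\le1/2$.

(a) By Lemma 4, assume $\kappa M\le\log^4p$. Let $\mathcal M$ consist of the $m=\lceil p^{1/3}\rceil$ nodes of largest weight. Let $h$ be the smallest weight in $\mathcal M$.

If one light child strictly contains another, it is at least twice as large. Light children with sizes in the same range $[2^i,2^{i+1})$ are therefore disjoint. Thus $\mathcal M$ supplies at least $m/(1+\log_2p)$ disjointly supported sign vectors with $\|As\|_\infty\ge h$.

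Now walk down from the root. At a node of $\mathcal M$, choose a child with probability proportional to its size. At every other node, choose the heavy child. At most $m+1$ leaves can be reached, so some leaf $j$ is reached with probability at least $1/(m+1)$. That probability equals
$$\frac1p\prod_{v\ni j,\ v\notin\mathcal M}(1-\varphi_v)^{-1}.$$
By (1),
$$\kappa h\ge\sum_{v\ni j,\ v\notin\mathcal M}\varphi_v\ge\frac{\log\{p/(m+1)\}}{\log4}.$$
Apply Lemma 5 with $\beta=1/3$, noting that $2/(3\sqrt3\log4)>1/4$.

(b) Let $w$ be the first node on the heavy path with $|w|\le p^{4/9}$, so that $|w|>p^{4/9}/2$. Let $\mathcal V$ consist of the internal nodes on the path from $w$ downward.

In both groups, give all taxa in $v^-$ one common standard normal error, for each $v\in\mathcal V$. Give every other taxon its own standard normal error, and make all these errors independent. This covariance satisfies (A.2) for large $p$.

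For $v\in\mathcal V$, the standard deviation $\sigma_v$ of $D_v(\xi)$ is at least 1. Chi-squared concentration and $\log p=o(N)$ give $\max_{v\in\mathcal V}|\hat\sigma_v/\sigma_v-1|=o_P(1)$. Also
$$\max_{v\in\mathcal V}|D_v(\xi)|/\sigma_v\le(\tfrac23+o_P(1))\sqrt{2\log p}.$$
Choose $d\in H$ with $D_v(d)=-0.33\sqrt{2\log p}$ on $\mathcal V$ and $D_v(d)=0$ elsewhere. Since $0.33+\frac23<1$, with probability tending to one no node of $\mathcal V$ causes rejection. The statistics at all other nodes have their null joint law.

At the last leaf $j$ of the path, (1) gives, for large $p$,
$$\frac{d_j}{\sqrt{2\log p}}=0.33\sum_{v\in\mathcal V}\varphi_v\ge\frac{0.33\log|w|}{\log4}\ge\frac{\log p}{10}.\qquad∎$$

### Appendix B: proofs of the auxiliary lemmas

We use four published results.

**(F1)** Let $Y_1,\dots,Y_m$ be independent, identically distributed centered vectors of dimension at most $p$, with unit variances. Suppose that, for some $B_m\ge1$,
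$$Ee^{|Y_{1k}|/B_m}\le2,\qquad EY_{1k}^4\le B_m^2,\qquad B_m^2\log^5(mp)=o(m).$$
Then the law of $m^{-1/2}\sum_iY_i$ is within $o(1)$ of $N(0,\operatorname{Cov}Y_1)$, uniformly over rectangles. The same holds in probability for its centered empirical bootstrap law (Chernozhukov et al., 2023, Theorems 3.1 and 3.3).

**(F2)** The maximum of $m\ge2$ jointly Gaussian variables with standard deviations at least $s$ lies in any interval of length $\zeta$ with probability at most $\zeta(\sqrt{2\log m}+2)/s$. This is Nazarov's inequality (ibid., Proposition 3.1).

**(F3)** For independent centered vectors of dimension at most $p$,
$$E\max_k\Big|\sum_iY_{ik}\Big|\le C\Big(\log p\,\max_k\sum_iEY_{ik}^2\Big)^{1/2}+C\log p\,\Big(E\max_{i,k}Y_{ik}^2\Big)^{1/2}$$
(Chernozhukov, Chetverikov and Kato, 2015, Lemma 8).

**(F4)** If $(g,W)$ is centered and jointly Gaussian, with $g$ scalar, then
$$P(|g|\le s,\ \|W\|_\infty\le x)\ge P(|g|\le s)\,P(\|W\|_\infty\le x)$$
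(Šidák, 1967).

#### Proof of Lemma 1

Consider the coordinates with standard deviation at most $x/(4\sqrt{\log p})$. The probability that any of them exceeds $x/2$ in absolute value is at most $2/p$. Apply (F2) to the remaining coordinates and their negatives. ∎

#### Proof of Lemma 2

We discard coordinates of small variance, a device also used by Lopes, Lin and Müller (2020). Rescale $A$ so that $\bar\sigma=1$, and put $\Lambda=\log(Np)$.

In either group, let $Y_{ik}=a_k^T(V_i-\mu)$. These variables have uniformly bounded sub-exponential norms. In the Gaussian case this follows from (A.1). Otherwise it follows from (A.3) and $M=O(1)$.

Call a coordinate *small* in a group if its standard deviation there is less than $\Lambda^{-2}$. By (F3), the small coordinates of the normalized sum are uniformly
$$O_P(\Lambda^{-3/2}+\Lambda^2/\sqrt N)=o_P(1/\log p).$$
The same bound holds for their Gaussian counterparts.

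Applying (F3) to $Y_{ik}^2-EY_{ik}^2$ shows that the empirical second moments of the small coordinates are uniformly $O_P(\Lambda^{-4}+\sqrt{\Lambda/N}+\Lambda^3/N)=O_P(\Lambda^{-4})$. Since $\max_{i,k}|Y_{ik}|=O_P(\Lambda)$, a conditional application of (F3) gives the bound $o_P(1/\log p)$ for the bootstrap sums as well.

Standardize the other coordinates. Their sub-exponential norms are $O(\Lambda^2)$. Their fourth moments are $O(\Lambda^6)$, because $EY^4\le(EY^2)^{1/2}(EY^6)^{1/2}$. By (A.1), (F1) applies with $B_m=C\Lambda^3$.

Rectangles are preserved by translations and coordinatewise scalings. After setting the small coordinates to zero, we can therefore replace the two independent group sums by Gaussian vectors one at a time. Restoring the small coordinates changes each maximum by $o_P(1/\log p)$.

By Lemma 1, the distribution function of $\|A(\Delta-d)\|_\infty$ is then within $o(1)$ of that of $\|W\|_\infty$, uniformly on $[c,\infty)$ for each fixed $c>0$. The same holds in probability for the conditional distribution function of $\|A\Delta^*\|_\infty$.

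The law of $\|W\|_\infty$ is continuous, and (3) bounds its quantiles away from zero. Evaluating at $Q_a$ and $Q_{a'}$ proves the first assertion. Letting $a,a'\to\alpha$ proves the second. ∎

#### Proof of Lemma 3

As in the proof of Theorem 1, Lemma 2 applies. With probability tending to one,
$$\hat Q\le Q_{\alpha/2}\le(\gamma+o(1))\sqrt{2\log p}.$$
Since $d=RAd$, some coordinate of $Ad$ has absolute value at least $\|d\|_\infty/\kappa\ge(1+\eta)\gamma\sqrt{2\log p}$. The corresponding coordinate of $A\Delta$ has variance at most $M^2=O(1)$. Chebyshev's inequality completes the proof. ∎

#### The laws used in Lemmas 4 and 5

Let $s_0,s_1,\dots$ be sign vectors whose supports partition the taxa, with $|1_p^Ts_i|\le\delta p/2$. We allow $s_0=0$. Put $\xi=\sum_ig_is_i$, with independent standard normal $g_i$.

The covariance of $\xi$ has unit diagonal and row sums at most $\delta p/2$. Take both groups Gaussian with this covariance, and with means $\mu^{(1)}=R\theta/\sqrt n$ and $\mu^{(2)}=0$. These laws belong to $\mathcal P$, and $d=R\theta$. We may realize $\xi$ on the same probability space as the data so that
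$$A\Delta=W+\theta.$$
In both proofs, $j$ denotes a taxon with $\sum_k|R_{jk}|=\kappa$.

#### Proof of Lemma 4

Choose a row of $A$ with $\ell_1$-norm $M$. Let $s_1$ carry the signs of its $\lfloor\delta p/2\rfloor$ entries of largest absolute value. Let $s_0$ alternate in sign on the taxa outside the support of $s_1$. Then $\bar\sigma\ge\delta M/3$ for large $p$.

Set $\theta_k=M(\log p)^{-2}\operatorname{sign}(R_{jk})$. Then $d_j\ge\log^2p\ge\log p\,\sqrt{2\log p}$ for large $p$.

Fix $a'\in(\alpha,1)$. By Lemma 2, outside an event of probability $o(1)$, rejection implies
$$\|W\|_\infty>Q_{a'}-M/\log^2p.$$
By (3) and Lemma 1, this has probability at most $a'+o(1)$. Let $a'\downarrow\alpha$. ∎

#### Proof of Lemma 5

*Choosing the noise.* Discard the at most $2/\delta$ sign vectors whose supports have more than $\delta p/2$ elements. Split the rest into $\lceil\log^{10}p\rceil$ batches, each of size at least $p^{\beta-o(1)}$.

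Put $\pi_k=|R_{jk}|/\kappa$, which defines a probability distribution on the rows of $A$. Since the supports are disjoint,
$$\sum_i(a_k^Ts_i)^2\le M^2\le Ch^2\log^8p$$
for every $k$. Hence some batch $\mathcal I$ satisfies
$$\sum_k\pi_k\sum_{i\in\mathcal I}(a_k^Ts_i)^2\le Ch^2/\log^2p.$$
Let $S$ be the set of rows for which the inner sum is at most $h^2/\log p$. Markov's inequality gives $\pi(S)\to1$.

Use the vectors in $\mathcal I$, together with a vector $s_0$ of alternating signs on the uncovered taxa. Put $q=h\sqrt{2\beta\log p}$. By the definition of $S$,
$$\max_{k\in S}|W_k-g_0a_k^Ts_0|=O_P(h)=o_P(q).\tag{4}$$

*The critical value.* Let $i_*$ maximize $|g_i|$ over $\mathcal I$. Changing the sign of $g_{i_*}$ preserves the joint law of the $g_i$. It moves $W$ by at least $2h|g_{i_*}|$ in the sup-norm. Therefore
$$P(\|W\|_\infty\ge h|g_{i_*}|)\ge1/2,\qquad h|g_{i_*}|\ge(1-o_P(1))q.$$
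Fix $a'\in(\alpha,1/2)$ and write $Q=Q_{a'}$. It follows that $Q\ge(1-\eta/4)q$ for large $p$. By Lemma 2, $\hat Q\ge Q$ with probability tending to one.

*Choosing the signal.* Set
$$\theta_k=(1-\eta/2)\,q\operatorname{sign}(R_{jk})\,1\{k\in S\}.$$
For large $p$,
$$d_j=(1-\eta/2)\,q\kappa\,\pi(S)\ge(1-\eta)\kappa q,\qquad\|\theta\|_\infty\le(1-\eta/4)Q.$$
So the alternative has the required separation. The test accepts whenever
$$\hat Q\ge Q,\qquad\|W\|_\infty\le Q,\qquad\max_{k\in S}|W_k|\le\eta Q/4.\tag{5}$$

By (3), $Q\ge\bar\sigma/2\ge\|As_0\|_\infty/2$. In view of (4), the last condition in (5) holds on $\{|g_0|\le\eta/16\}$, apart from an event of probability $o(1)$. By (F4), the acceptance probability is at least
$$(1-a')P(|g_0|\le\eta/16)-o(1).$$
This proves the first assertion.

*ILR bases.* If the signs in $s_0$ are independent and uniform, then $E(a_k^Ts_0)^2\le1$ and $E(1_p^Ts_0)^2\le p$. By Markov's inequality, some choice of $s_0$ satisfies both
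$$\sum_k\pi_k(a_k^Ts_0)^2\le3,\qquad|1_p^Ts_0|\le\sqrt{3p}.$$
Use this $s_0$, and remove from $S$ the rows with $(a_k^Ts_0)^2>q$. Since $q\to\infty$, we still have $\pi(S)\to1$. Now (4) gives $\max_{k\in S}|W_k|=o_P(q)$. Thus (5) has probability $1-a'-o(1)$. Let $a'\downarrow\alpha$. ∎

#### Proof of Lemma 6

Put $U=A^T$. Then $U^TU=I_{p-1}$, $UU^T=G$ and $U^T1_p=0$, and the rows of $U$ have $\ell_1$-norm at most $\kappa_0$. Write $\|X\|_\Sigma=\sum_{i,j}|X_{ij}|$.

*Step 1: The large entries form an almost orthogonal matrix.* Fix $\eta>0$. We show that, for large $p$, setting some entries of $U$ to zero gives a matrix $L$ such that
$$\max_k\sum_j|L_{jk}|\le h,\qquad\|LL^T-I_p\|_\Sigma\le\eta p.\tag{6}$$

Fix an integer $J\ge2$, and let $\tau_0=1/J$ and $\tau_{i+1}=\tau_i^5$. The intervals $(\tau_{i+1},\tau_i]$, for $0\le i<J$, are disjoint, and $\|U\|_\Sigma\le\kappa_0p$. So for one of them, say $(\tau^5,\tau]$, the entries with absolute value in that interval have total mass at most $\kappa_0p/J$. Here $\tau$ belongs to a finite set that does not depend on $p$.

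Let $\tilde L$ retain the entries of $U$ exceeding $\tau^5$ in absolute value. Obtain $L$ from $\tilde L$ by setting to zero all columns of mass greater than $h$. There are $o(p)$ such columns, and each has mass at most $\tau^{-5}$. Hence
$$\|\tilde L\tilde L^T-LL^T\|_\Sigma=o(p).$$

Let $\Omega$ consist of the diagonal and all pairs $(i,j)$ with $|U_{ik}|>\tau$ and $|U_{jk}|>\tau$ for some $k$. Then $|\Omega|\le2p\tau^{-4}$. Every entry of $UU^T-\tilde L\tilde L^T$ is at most $2\kappa_0\tau^5$ in absolute value. Every entry of $UU^T-I_p$ equals $-1/p$. Therefore
$$\sum_{(i,j)\in\Omega}|(LL^T-I_p)_{ij}|\le4\kappa_0p/J+o(p).$$
For $(i,j)\notin\Omega$, every nonzero product $L_{ik}L_{jk}$ has a factor whose absolute value lies in $(\tau^5,\tau]$. These pairs contribute at most $2h\kappa_0p/J$. Taking $J$ large proves (6).

In particular, $(1-\eta)p\le\operatorname{tr}(LL^T)\le h^2p$. Since $\eta$ is arbitrary, $h\ge1$.

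*Step 2: A vector on which $U^T$ nearly reverses $L^T$.* Fix $z\in(0,1)$ and an integer $m\ge1$. Below, $C$ depends only on $m,\kappa_0,h$. Define
$$y_0=1_p,\qquad y_{i+1}=UL^Ty_i,\qquad y=\sum_{i=0}^m(-z)^iy_i.$$
We have $\|y_i\|_\infty\le(\kappa_0h)^i$, so $\|y\|_\infty\le C$. Since $y_i\in H$ for $i\ge1$, we also have $\|y\|_1\ge1_p^Ty=p$.

By (6),
$$\|y_{i+1}\|_2^2=\|L^Ty_i\|_2^2\le\|y_i\|_2^2+C\eta p\qquad(i\le m).$$
For small $\eta$, this gives $\|L^Ty_m\|_1\le\sqrt p\,\|y_{m+1}\|_2\le2p$.

The identities $U^Ty_0=0$ and $U^Ty_{i+1}=L^Ty_i$ yield
$$(U-L)^Ty=-(1+z)L^Ty+z(-z)^mL^Ty_m.\tag{7}$$

*Step 3: Comparing $\ell_1$-norms.* By (6),
$$\|y\|_1\le\|LL^Ty\|_1+C\eta p\le h\|L^Ty\|_1+C\eta p.$$
The matrices $L$ and $U-L$ have disjoint supports, and $|L_{jk}|\le1$. So row $j$ of $U-L$ has $\ell_1$-norm at most
$$\kappa_0-\sum_k|L_{jk}|\le\kappa_0-(LL^T)_{jj}.$$
Using (6) once more gives
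$$\|(U-L)^Ty\|_1\le(\kappa_0-1)\|y\|_1+C\eta p.$$

Substitute these bounds into (7) and divide by $\|y\|_1\ge p$. For small $\eta$, the result is
$$\frac{(1+z)(1-C\eta)}h\le\kappa_0-1+C\eta+2z^m.$$
Let $\eta\downarrow0$, then $m\to\infty$, then $z\uparrow1$. We obtain $\kappa_0\ge1+2/h$, and hence $\kappa_0h\ge h+2\ge3$. ∎
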